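# Interruptible perfect simulation of repulsive pairwise models: linear cost below the threshold e

Claude

*Autonomous unpublished manuscript*

**Abstract**

An interruptible perfect simulation algorithm is given for repulsive pairwise interaction models with finite total activity on any standard Borel space. Let $c$ bound the activity with which one point interacts. If $c<e$, the number of elementary operations is independent of the output, and its mean is at most a constant times one plus the total activity. The constant depends only on $c$; an operation may handle a random number of points. Degrees, interaction ranges and multiplicities need not be bounded. For Euclidean point processes the potential-weighted connective constant may be used in the condition. For the hard-core model with $n$ sites, maximum degree $\Delta$ and activity at most $1-\delta$ times the tree uniqueness threshold, the running time itself is independent of the output and has mean $O_\delta(n\Delta)$. This order is optimal among interruptible algorithms that read adjacency lists.

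*Keywords:* EXACT SIMULATION, USER IMPATIENCE, RANDOMNESS RECYCLER, SANDWICHING, AUTO-POISSON MODEL, HARD-CORE MODEL, STRAUSS PROCESS

## 1 Introduction

A perfect sampler is *interruptible* if its duration is independent of its output, so that abandoning long runs causes no bias. Fill (1998) constructed such a sampler for monotone chains. Møller and Schladitz (1998, Proposition 3) extended it to discrete repulsive models by sandwiching. They proved exactness, interruptibility and almost sure termination, but no bound on the running time. They also reported that their approach fails for repulsive spatial point processes.

Fill *et al.* (2000) extended Fill's algorithm to general chains, but linear running times have needed other methods. The randomness recycler of Fill and Huber (2000) is interruptible and linear for the hard-core model at activity $\beta<4/(3\Delta-4)$. Feng *et al.* (2022) obtain both properties for finite spin spaces and bounded degree, when correlations decay faster than neighbourhoods grow. Up to the uniqueness threshold $\beta_c(\Delta)\sim e/\Delta$, one can combine Weitz (2006) with the rejection step of Jerrum *et al.* (1986). The resulting time is polynomial, with an exponent that grows with $\Delta$.

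More is known when interruptibility is not asserted. Davies and Tan (2026) sample the hard-core model in expected time $O(n)$ for fixed $\Delta$ and $\beta<\beta_c(\Delta)$. Liu *et al.* (2026) need only $O_\delta(n)$ expected operations for $\beta\le(1-\delta)\beta_c(\Delta)$, uniformly in $\Delta$. For hard spheres, Guo and Jerrum (2021) obtain linear time when $c<1/\sqrt2$. For finite-range repulsive potentials on boxes, Anand *et al.* (2023) obtain linear time up to logarithmic factors when $\beta\Delta_\phi<e$, where $\Delta_\phi$ is the connective constant of Michelen and Perkins (2021).

Our main result, Proposition 3, is an interruptible sampler with a linear expected number of elementary operations for every repulsive pairwise model with $c<e$. In Euclidean space $\beta\Delta_\phi<e$ suffices, and the potential may have infinite range. Pairwise interaction is a restriction compared with Møller and Schladitz (1998), but it includes their hard-core and auto-Poisson examples and the Strauss process itself. We also show that, for $\beta\le(1-\delta)\beta_c(\Delta)$, interruptible hard-core sampling has complexity of order $n\Delta$. In view of Liu *et al.* (2026), interruptibility therefore costs a factor of order $\Delta$.

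The invariant behind the algorithm is that of Fill and Huber (2000). The upper and lower bounds that drive it come from the recursions of Weitz (2006) and Michelen and Perkins (2021, 2023), and we use the square root contraction of the latter authors. Repairing a change by changing its neighbours recalls the recursive coupling of Goldberg *et al.* (2005). Tossing coins whose probabilities are not computed is the idea of a Bernoulli factory (Keane and O'Brien, 1994), also used in the recent samplers above. Such factories generally make an unbounded number of tosses, correlated with the result. The new ingredient is a pair of mutually recursive moves of *bounded* size whose normalizing factors cancel exactly.

Section 2 describes recycling in the form we need. Section 3 introduces the two moves in the simple case of a hard-core model with fixed degree. Section 4 contains the main result, and Section 5 gives running times for specific models together with the lower bound. Limitations are discussed in Section 6.

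## 2 Perfect simulation by recycling

Let $S$ be a standard Borel space, $\lambda$ a finite measure on $S$, and $\gamma:S\times S\to[0,1]$ symmetric and measurable. A configuration is a finite multiset $x=\{x_1,\dots,x_j\}$. Put $\Gamma(x)=\prod_{i<i'}\gamma(x_i,x_{i'})$. An *activity* is a measure $z\le\lambda$, and $|z|$ denotes its mass. Define
$$W_z(F)=\sum_{j\ge0}\frac1{j!}\int \mathbb 1\{x\in F\}\,\Gamma(x)\,z(dx_1)\cdots z(dx_j). \tag{1}$$
Let $Z(z)$ be the total mass of $W_z$ and $\pi_z=W_z/Z(z)$. The target is $\pi=\pi_\lambda$. For a configuration $y$ write $z^y=z\prod_{w\in y}\gamma(w,\cdot)$, and let $z^w=z^{\{w\}}$.

Mark each point of a configuration independently with probability $da/d(z+a)$. Expanding (1) shows that, under $W_{z+a}$, the marked part $y$ and the unmarked part $x$ have joint measure
$$W_a(dy)\,W_{z^y}(dx). \tag{2}$$
Adding a point to $y$ cannot increase $\Gamma(y)Z(z^y)$. Hence under $\pi_{z+a}$ the number $N$ of marked points satisfies $(i+1)P(N=i+1)\le|a|P(N=i)$. Given $N\ge j$, the variable $N-j$ is therefore below Poisson$(|a|)$ in the likelihood ratio order, and
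$$E(e^N\mid N\ge j)\le\exp\{j+(e-1)|a|\}. \tag{3}$$

The algorithm maintains a configuration $X$ and a *stack* $\sigma$ of measures, called *slices*. The current activity $z(\sigma)$ is $\lambda$ minus the sum of the slices. Thus pushing a slice lowers the activity and popping one raises it.

Let $\sigma,\sigma'$ be stacks with activities $z,z'$. A *move from $\sigma$ to $\sigma'$ with gain $g$* is a randomized procedure which ends in success or failure and has the following properties when $X$ has measure $W_z$ on entry.

- (M1) On success the stack is $\sigma'$ and $X$ has measure $gW_{z'}$.
- (M2) On failure, given the resulting stack $\tau$, the distribution of $X$ is $\pi_{z(\tau)}$.

Here "measure" means probability multiplied by $Z(z)$. In particular,
$$P(\text{success})=gZ(z')/Z(z)\le1. \tag{4}$$
Moves run in succession until the first failure form a move, and their gains multiply. When moves call other moves, a failure ends all enclosing calls at once and leaves $X$ and the stack as they are.

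**Algorithm 1.**

0. Set $X=\emptyset$ and choose a stack of $H_0$ slices with sum $\lambda$.
1. If the stack is empty, output $X$.
2. Run a move from the current stack to that stack without its top slice. Whatever the outcome, return to 1.

We call each execution of 2 a *step*, and let $T$ be the number of steps.

**Proposition 1.** *Given $T<\infty$ and the whole sequence of stacks between steps, the output of Algorithm 1 has distribution $\pi$. Suppose further that, for some $M\ge1$ and every stack that can occur, the step fails with probability at most $1/(15M)$ and the increase $\xi$ in the height of the stack satisfies $E(e^{\xi/M}\mid\text{failure})\le e$. Then*
$$P(T>t)\le\exp\{(H_0-t/2)/M\},\qquad ET\le2H_0+2M+1, \tag{5}$$
*and the output is independent of $T$ and of the sequence of stacks.*

PROOF: Initially the activity is zero and $X\sim\pi_0$. By (M1), (M2) and induction, the distribution of $X$ after $t$ steps, given the stacks $\sigma_0,\dots,\sigma_t$, is $\pi_{z(\sigma_t)}$. An empty stack has activity $\lambda$, which gives the first assertion.

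A success has $\xi=-1$. Given the previous stacks, therefore,
$$Ee^{\xi/M}\le e^{-1/M}+\frac e{15M}\le e^{-1/(2M)},$$
because $e^{-1/(2M)}-e^{-1/M}\ge1/(2eM)$ and $2e^2<15$. If $H_t$ is the height after $t$ steps, then $\exp\{(H_t+t/2)/M\}$, stopped at $T$, is a supermartingale. This gives the tail bound, and summation gives the mean. Since $T<\infty$ almost surely, independence follows from the first assertion. ∎

**Remark 1.** Stopping after $4H_0$ steps turns Algorithm 1 into a rejection sampler with rounds of bounded length. A round is accepted if the stack has emptied. Under the hypotheses of Proposition 1 this has probability at least $1-e^{-H_0/M}$.

## 3 The hard-core model with fixed degree

This section prepares for the general construction and covers the small degrees needed in Section 5. Let $S$ be a graph with $n$ sites and maximum degree at most $\Delta\ge3$. Give each site mass $\beta$, and let $\gamma(i,j)=0$ if $i=j$ or $i\sim j$, and $\gamma(i,j)=1$ otherwise. Put
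$$\beta_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta .$$

Slices are single sites, so an activity is a set $U$ of sites. For $w\notin U$, let $y_1,\dots,y_l$ be the neighbours of $w$ in $U$ and let $U_k=U\setminus\{y_1,\dots,y_k\}$. Weitz's recursion is
$$r_0=0,\qquad r_{d+1}(U,w)=\prod_{k=1}^l\frac1{1+\beta r_d(U_k,y_k)}.$$

**Algorithm 2.** Run Algorithm 1 with $H_0=n$, using $\mathrm{Raise}_L$ in every step, where $L$ is odd.

- $\mathrm{Lower}_d(U,w)$, for even $d$, goes from $U\cup\{w\}$ to $U$. Push $w$. If $w\notin X$, succeed. Otherwise delete $w$ from $X$ and push $y_1,\dots,y_l$. If $d=0$, fail. If $d>0$, run $\mathrm{Raise}_{d-1}(U_k,y_k)$ for $k=l,\dots,1$, and succeed if they all do.
- $\mathrm{Raise}_d(U,w)$, for odd $d$, goes from $U$ to $U\cup\{w\}$. With probability $1/(1+\beta r_d(U,w))$, pop $w$ and succeed. Otherwise run $\mathrm{Lower}_{d-1}(U_k,y_k)$ for $k=1,\dots,l$. If they all succeed, insert $w$ in $X$, pop $y_l,\dots,y_1,w$ and succeed.

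For $L=1$ this is the recycler of Fill and Huber (2000).

**Proposition 2.** *For fixed $\Delta\ge3$ and $\delta\in(0,1)$ there is an odd $L$ such that, for all $\beta\le(1-\delta)\beta_c(\Delta)$, Algorithm 2 satisfies the hypotheses of Proposition 1 with $M=(L+1)\Delta$.*

PROOF: Write $r_d=r_d(U,w)$. We show by induction that $\mathrm{Lower}_d$ has gain $1+\beta r_d$ and $\mathrm{Raise}_d$ has gain $1/(1+\beta r_d)$. The measure $W_{U\cup\{w\}}$ is the sum of $W_U$ and of $\beta W_{U_l}$ with $w$ inserted. In $\mathrm{Lower}_d$ the recursive calls turn the second term into $\beta r_dW_U$. In $\mathrm{Raise}_d$ they are made with probability $\beta r_d/(1+\beta r_d)$ and have total gain $1/r_d$. This proves (M1). Every failure originates in $\mathrm{Lower}_0$, where $X$ has the hard-core distribution on the remaining sites, so (M2) holds.

By (4) for $\mathrm{Lower}_{L-1}$ we have $Z(U\cup\{w\})/Z(U)\ge1+\beta r_{L-1}$. Hence $\mathrm{Raise}_L$ fails with probability at most $\beta|r_L-r_{L-1}|$. A failure adds at most $\Delta$ slices for each of $L+1$ nested calls.

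The number $\beta r_d$ is the odds of occupation at the root of a tree of maximum degree at most $\Delta$ whose vertices at depth $d$ are vacant. On all such trees, and for all $\beta\le(1-\delta)\beta_c(\Delta)$, changing the boundary condition at depth $d$ changes the root probability by at most $C\vartheta^d$, where $C$ and $\vartheta<1$ depend only on $\Delta$ and $\delta$ (Weitz, 2006; see also Li *et al.*, 2013). The odds are at most $\beta\le4$, so $\beta|r_L-r_{L-1}|=O(\vartheta^L)$. This is below $1/(15M)$ for large $L$. ∎

A step of Algorithm 2 evaluates $r_L$ exactly, at a cost of order $\Delta^L$. On a continuous space the corresponding quantity would be an $L$-fold integral. The next section avoids evaluating it.

## 4 General repulsive systems

Let $c>0$ satisfy
$$\int(1-\gamma(w,y))\,\lambda(dy)\le c\qquad\text{for all }w\in S.$$
For an integer $K\geq 2c$ put $m=c/K$. A *$K$-slicing* consists of measurable functions $h_1,\dots,h_K\ge0$ on $S\times S$ with
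$$\sum_kh_k=1-\gamma,\qquad\int h_k(w,y)\,\lambda(dy)\le m .$$
The uniform slicing $h_k=(1-\gamma)/K$ is always available.

Given an activity $z$ and a point $w$, write
$$a_k=h_k(w,\cdot)z,\qquad z_k=z-a_1-\dots-a_k,$$
so that $z_0=z$ and $z_K=z^w$. *Pushing $w$* means pushing $a_1,\dots,a_K$. Pushing a configuration $y$ means pushing its points in turn, which changes the activity from $z$ to $z^y$.

The initial slices also have mass at most $m$. For example, take $H_0=\lceil|\lambda|/m\rceil$ equal parts of $\lambda$. We represent each slice as $a=m\theta\nu$, where $\nu$ is a probability measure and $0\le\theta\le1$ is a function. The algorithm draws from $\nu$ and evaluates $\theta$, but computes no integrals.

The running time is governed by
$$V_0=1,\qquad V_{d+1}(z,w)=\sum_k\int V_d(z_k,y)\,a_k(dy).$$

**Condition (C).** *There are $\kappa<e$ and $C_0<\infty$ such that, for every $K$, some $K$-slicing has $V_d(z,w)\le C_0\kappa^d$ for all $d,z,w$.*

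Since $V_d\le c^d$, Condition (C) holds whenever $c<e$, with $\kappa=c$ and $C_0=1$.

For a second case, let $S\subset\mathbb R^q$ be bounded, let $\lambda$ be $\beta$ times Lebesgue measure, and let $\gamma(x,y)=e^{-\phi(x-y)}$. Here $\phi\geq0$ is symmetric and $0<C_\phi=\int(1-e^{-\phi})<\infty$. Michelen and Perkins (2021) define $\Delta_\phi=\lim_dI_d^{1/d}\le C_\phi$, where $v_0=0$ and
$$I_d=\int\prod_{j=1}^d\Big[(1-e^{-\phi(v_j-v_{j-1})})\prod_{\substack{0\le i\le j-2\\|v_j-v_i|<|v_{i+1}-v_i|}}e^{-\phi(v_j-v_i)}\Big]dv_1\cdots dv_d .$$
Take $c=\beta C_\phi$. Let $h_k(w,\cdot)$ be the restriction of $1-\gamma(w,\cdot)$ to the $k$th of $K$ concentric shells about $w$, ordered outwards, each carrying integral $C_\phi/K$. If $y$ lies in the $k$th shell, then $z_k$ contains the full factor $\gamma(w,\cdot)$ at every point closer to $w$ than $y$. Unrolling the recursion gives $V_d\le\beta^dI_d$. Thus Condition (C) holds whenever $\beta\Delta_\phi<e$.

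We now replace Weitz's recursion by a polynomial one. Put $r_0=0$ and
$$t_d(z,a)=\int r_d(z,y)\,a(dy).$$
Abbreviating $u_k=t_d(z_k,a_k)$, let
$$r_{d+1}(z,w)=\begin{cases}\prod_{k=1}^K(1-u_k+u_k^2),&d\text{ even},\\[2pt] \prod_{k=1}^K(1-u_k-2m^2),&d\text{ odd}.\end{cases} \tag{6}$$
As $m\le1/2$, all $r_d$ lie in $[0,1]$ and all $t_d$ lie in $[0,m]$. These numbers are realized by the following experiments. None of them looks at $X$, and every repetition uses fresh randomness.

- *An $r_d(z,w)$-coin, $d$ even.* For $d=0$ it shows tails. Otherwise generate a proposal of depth $d-1$ for each $(z_k,a_k)$. The coin shows heads if all $K$ proposals are empty.
- *A $t_d(z,a)$-coin, $d$ even.* With probability $m$ draw $y$ from $\nu$, and keep it with probability $\theta(y)$. The coin shows heads if a point is kept and an $r_d(z,y)$-coin shows heads.
- *A plan of depth $d$ for $(z,w)$, $d$ odd.* For each $k$ toss two $t_{d-1}(z_k,a_k)$-coins. Put $d_k=d-1$ if the first shows tails, and $d_k=0$ if both show heads. If some $k$ has neither outcome, the plan is void. Otherwise the plan is $(d_1,\dots,d_K)$.
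- *A proposal of depth $d$ for $(z,a)$, $d$ odd.* With probability $2m^2$ the proposal is the word "batch". With a disjoint probability $m$, draw $w$ from $\nu$, keep it with probability $\theta(w)$, and generate a plan of depth $d$ for $(z,w)$. If $w$ is kept and the plan is not void, the proposal consists of $w$ and the plan. In all other cases the proposal is empty.

By induction and (6), each coin shows heads with the probability in its name. A plan is not void with probability $r_d(z,w)$, and a proposal is non-empty with probability $t_d(z,a)+2m^2$.

**Algorithm 3.** Run Algorithm 1 using $\mathrm{Raise}_L$ in every step, where $L$ is odd.

$\mathrm{Lower}_d(z,a)$, for even $d$, goes from activity $z+a$ to activity $z$.

- L1. Mark each point of $X$ with probability $da/d(z+a)$ and delete the marked configuration $y$. Push $a$, and then push $y$.
- L2. If $y$ is empty, succeed. Otherwise, if $|y|\ge2$ or $d=0$, fail.
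- L3. Now $y=\{w\}$. Run $\mathrm{Raise}_{d-1}(z_k,a_k)$ for $k=K,\dots,1$, and succeed if they all do.

$\mathrm{Raise}_d(z,a)$, for odd $d$ and top slice $a$, goes from activity $z$ to activity $z+a$.

- R1. Generate a proposal of depth $d$ for $(z,a)$. If it is empty, pop $a$ and succeed.
- R2. Generate a second such proposal. If it is non-empty, fail.
- R3. If the first proposal consists of $w$ and $(d_1,\dots,d_K)$, run $\mathrm{Lower}_{d_k}(z_k,a_k)$ for $k=1,\dots,K$. If they all succeed, insert $w$ in $X$, pop $K+1$ slices and succeed.
- R4. If the first proposal is "batch", choose $j\ge2$ with probability $m^{j-2}/(2\,j!)$. These probabilities sum to less than $1/2$; fail if no $j$ is chosen. Draw $y=\{y_1,\dots,y_j\}$ independently from $\nu$. Retain $y$ with probability $\Gamma(y)\prod_i\theta(y_i)$, and fail otherwise. Then mark each $x\in X$ with probability $1-\prod_{w\in y}\gamma(w,x)$. If nothing is marked, insert $y$, pop $a$ and succeed. Otherwise delete the marked configuration $v$, push $y$ and $v$, and fail.

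An *elementary operation* is one of the following: a random choice with explicit probabilities, drawing and testing a point or a batch, one marking of $X$, inserting or deleting a configuration, or one update of the stack as prescribed above. Every recursive call reduces the depth, and every loop has length $K$. So a step uses at most $B=K^{O(L)}$ operations, whatever $X$ may be. We pad each step to exactly $B$ operations.

**Proposition 3.** *Assume Condition (C), for instance $c<e$, or $\beta\Delta_\phi<e$ in the Euclidean case. There are $K$, $L$ and $M$, depending only on $c$, $\kappa$ and $C_0$, for which Algorithm 3 terminates almost surely and its output has distribution $\pi$. The output is independent of the sequence of stacks between steps, and hence of the number $BT$ of operations. Moreover (5) holds. With $H_0=\lceil K|\lambda|/c\rceil$, the expected number of operations is $O(1+|\lambda|)$.*

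PROOF: We verify the hypotheses of Proposition 1. Take $K$ large enough that $me^{1+2c}\le1$.

*The gains.* We claim that $\mathrm{Lower}_d(z,a)$ is a move with gain $1+t_d(z,a)$, and that $\mathrm{Raise}_d(z,a)$ is a move with gain $1-s$, where $s=t_d(z,a)+2m^2$. The proof is by induction on $d$.

Consider $\mathrm{Lower}_d$. By (2), the case $y=\emptyset$ contributes $W_z$, and the case $y=\{w\}$ has measure $a(dw)W_{z^w}$. For $d>0$ the calls in L3 have total gain $r_d(z,w)$, by (6). For $d=0$ this case fails, and $r_0=0$. The measure on success is therefore $(1+t_d(z,a))W_z$.

Consider $\mathrm{Raise}_d$. Line R1 contributes $(1-s)W_z$. A non-empty first proposal passes R2 with probability $1-s$. In R3 put $u_k=t_{d-1}(z_k,a_k)$. The call $\mathrm{Lower}_{d-1}$ has gain $1+u_k$ and is planned with probability $1-u_k$. The call $\mathrm{Lower}_0$ has gain $1$ and is planned with probability $u_k^2$. Summing probability times gain over the non-void plans gives
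$$\prod_{k=1}^K\big[(1-u_k)(1+u_k)+u_k^2\big]=1. \tag{7}$$
Thus R3 contributes $(1-s)\,a(dw)W_{z^w}$, with $w$ inserted.

A retained batch of size $j$ has measure
$$(1-s)\cdot2m^2\cdot\frac{m^{j-2}}{2\,j!}\,\Gamma(y)\prod_{i}\theta(y_i)\nu(dy_i)=(1-s)\frac{\Gamma(y)}{j!}\prod_ia(dy_i).$$
Apply (2) to $z=z^y+(z-z^y)$. On the event that nothing is marked, $X$ has measure $W_{z^y}$. So R1, R3 and R4 together give $(1-s)W_a(dy)W_{z^y}$ with $y$ inserted, for $|y|=0$, $|y|=1$ and $|y|\ge2$ respectively. By (2), their sum is $(1-s)W_{z+a}$. This proves (M1).

For (M2), a failure in R2, or in R4 before the marking, is independent of $X$ and changes nothing. After a failure in L2 the distribution of $X$ given $y$ is $\pi_{z^y}$, by (2). After the marking in R4 its distribution given $y$ and $v$ is $\pi_{z^{y\cup v}}$. In both cases the subscript is the activity of the resulting stack.

It remains to consider failures of recursive calls. Condition on $w$, on the plan if there is one, and on the success of the preceding calls in the loop. By (M1), each recursive call is then entered with the Gibbs distribution of its stack. So the induction hypothesis gives (M2) for its failures, and the claim follows.

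*The probability of failure.* By (4) for $\mathrm{Lower}_{L-1}$ we have $Z(z+a)/Z(z)\ge1+t_{L-1}$. Hence a step fails with probability
$$p\le1-(1-t_L-2m^2)(1+t_{L-1})\le|t_L-t_{L-1}|+4m^2 .$$
Put $G_d=|\sqrt{r_{d+1}}-\sqrt{r_d}|$. Then
$$p\le2m\sup G_{L-1}+4m^2. \tag{8}$$

Fix $(z,w)$, and for a function $f$ write $\|f\|^2=\sum_k\int f(z_k,y)^2a_k(dy)$. Each factor in (6) lies in $[0,1]$ and differs from $e^{-u_k}$ by at most $3m^2$. Also $\sum_ku_k=\|\sqrt{r_d}\|^2$. Therefore
$$\Big|\sqrt{r_{d+1}(z,w)}-\exp\big(-\tfrac12\|\sqrt{r_d}\|^2\big)\Big|\le\eta:=(3c^2/K)^{1/2}.$$
The function $u\mapsto e^{-u^2/2}$ has Lipschitz constant $e^{-1/2}$. The triangle inequality now gives, for $d\ge1$,
$$G_d(z,w)\le e^{-1/2}\|G_{d-1}\|+2\eta .$$
Since $G_0=1$ and $\|1\|^2\le c$, induction and Minkowski's inequality yield
$$G_d(z,w)\le\Big(\frac{V_d(z,w)}{e^d}\Big)^{1/2}+2\eta\sum_{i<d}(c/e)^{i/2}. \tag{9}$$

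*The loss on failure.* A failure originates in an innermost call, and at most $L+1$ calls are active at that moment. Let $J$ be the number of points pushed by the innermost call itself. Each enclosing $\mathrm{Raise}$ has added at most $K$ slices through its calls of $\mathrm{Lower}$, including the current one. Each enclosing $\mathrm{Lower}$ has added at most $K$ more. So $\xi\le K(L+1+J)$.

Condition on the chain of active calls and on the line at which the failure occurs. As shown above, the innermost call was entered with the Gibbs distribution of its stack. In R2 we have $J=0$. In L2, inequality (3) with $j=1$ or $j=2$ bounds the conditional mean of $e^J$ by $e^3$.

In R4, a batch of size $j$ has $|z-z^y|\le jc$, so (3) gives $Ee^{|v|}\le e^{2cj}$. Given that R4 is reached,
$$E(e^J;\text{failure})\le1+\sum_{j\ge2}\frac{m^{j-2}}{2\,j!}\,e^{(1+2c)j}\le1+\tfrac12e^{2+4c},$$
while failure has probability at least $1/2$. The conditional mean of $e^J$ is thus at most $2+e^{2+4c}\le e^{3+4c}$.

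Averaging over the chains gives $E(e^{\xi/K}\mid\text{failure})\le e^D$, where $D=L+4+4c$. By Jensen's inequality, $E(e^{\xi/M}\mid\text{failure})\le e$ for $M=KD$.

*The choice of constants.* By (8), (9) and Condition (C),
$$pM\le2cD\,C_0^{1/2}(\kappa/e)^{(L-1)/2}+4cD\eta\sum_{i<L-1}(c/e)^{i/2}+\frac{4c^2D}K .$$
Choose an odd $L$ for which the first term is at most $1/30$. This is possible because $D$ is linear in $L$. With $L$ fixed, the other terms tend to zero as $K\to\infty$; choose $K$ so that their sum is at most $1/30$. Proposition 1 now applies. ∎

**Remark 2.** The proof that the procedures are moves uses only $m\le1/2$. For $m<1/2$ all gains are positive, so $H_0$ consecutive successes have positive probability. Restarting as in Remark 1 therefore gives an exact, interruptible and almost surely terminating sampler for every finite $c$. Condition (C) is needed only for efficiency.

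**Remark 3.** Both moves rely on the alternation of upper and lower bounds, as does the sandwiching of Møller and Schladitz (1998). Here the gap between the bounds is a probability of failure. A failure affects only the neighbourhoods of one chain of calls, because completed calls leave exact samples behind. The gap decays exponentially in $L$, whereas the loss grows linearly.

## 5 Running times for specific models

We now count real arithmetic, memory access and uniform random numbers at unit cost. In the Euclidean case the same applies to uniform draws from a box or a spherical shell.

First consider the hard-core model of Section 3, with $n>\Delta$.

**Proposition 4.** *For each $\delta\in(0,1)$ there is $C_\delta$ such that, for all $\Delta\ge3$ and $0<\beta\le(1-\delta)\beta_c(\Delta)$, the hard-core model has a perfect sampler whose running time is independent of the output and has mean at most $C_\delta n\Delta$.*

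PROOF: Since $(\Delta+1)\beta_c(\Delta)\to e$, there is $\Delta_0(\delta)$ such that $c=(1-\delta/2)e$ is a valid bound for all $\Delta\ge\Delta_0$. For the finitely many smaller degrees, use Proposition 2 and pad the steps to equal length.

For $\Delta\ge\Delta_0$ use Algorithm 3 with the uniform slicing. Divide the sites into $\lceil n/(\Delta+1)\rceil$ blocks of at most $\Delta+1$ sites, and divide the activity of each block into $K$ equal initial slices. Then $ET=O_\delta(n/\Delta)$, and every slice is supported on at most $\Delta+1$ sites.

Store $X$ and $z$ as arrays and the slices as lists. A batch with more than $\Delta+1$ points has $\Gamma(y)=0$ and can be rejected without being drawn. Every operation then takes time $O_\delta(\Delta^2)$, apart from the final pushes of a failure, which take time $O(\Delta)$ per slice.

Pad each step to take time $C(\Delta^2+\Delta\max(\xi,0))$, where $C$ depends only on $\delta$. The running time is then a function of the sequence of stacks, so it is independent of the output. Every slice left by a failure is removed by a separate later step. The total time is therefore $O_\delta(n+\Delta^2T)$. ∎

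The next result shows that the order $n\Delta$ cannot be improved. A *probe* asks for the $i$th neighbour of a given site.

**Proposition 5.** *Let $\beta>0$. Suppose an algorithm samples the hard-core model exactly on all $\Delta$-regular graphs with $n$ sites, and accesses the graph only by probes. Suppose its running time is at least the number of probes and is independent of the output. Then, on every bipartite $\Delta$-regular graph with $n$ sites, the running time is almost surely at least $(n/2-1)\Delta$.*

PROOF: Let $A$ be one side of the bipartition. The output equals $A$ with positive probability. Consider a finite sequence of probes which, with positive probability, occurs and leads to this output. Call an edge unseen if neither of its two list entries was probed.

Suppose $\{u,v\}$ and $\{u',v'\}$ are disjoint unseen edges with $u,u'\in A$. Replace them, in the same list positions, by $\{u,u'\}$ and $\{v,v'\}$. The new graph is simple and $\Delta$-regular, and it gives the same answers. The algorithm would then output the infeasible configuration $A$ with positive probability, a contradiction.

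Hence the unseen edges meet pairwise. In a bipartite graph they then share a site, so there are at most $\Delta$ of them. Thus at least $n\Delta/2-\Delta$ probes are made, almost surely, when the output is $A$. By independence, the same lower bound on the running time holds unconditionally. ∎

Our second example is the auto-Poisson model on $n$ sites with at most $\Delta$ neighbours each, where
$$\mathcal D(X_i\mid X_{-i})=\mathrm{Poisson}\big(\beta\gamma_0^{\sum_{j\sim i}X_j}\big),\qquad0\le\gamma_0<1 .$$
This is (1) with $\gamma=\gamma_0$ for neighbours and $\gamma=1$ otherwise, including on the diagonal. If $\Delta\beta(1-\gamma_0)\le c<e$, Proposition 3 gives an interruptible sampler with $O_c(1+n\beta)$ expected elementary operations. This bound stays fixed when the lattice is refined to approximate a point process, that is, when $n$ and $\Delta$ grow while $n\beta$ and $c$ are held fixed.

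The limiting Strauss process can also be simulated directly. It has $e^{-\phi(x)}=\gamma_0\in[0,1)$ for $|x|\le R$ and $\phi(x)=0$ otherwise. The case $\gamma_0=0$ gives hard spheres.

**Proposition 6.** *Fix $q,R,\gamma_0$ and $\beta$ with $\beta\Delta_\phi<e$, and let $S\subset\mathbb R^q$ be a box with sides at least $1$. Then Algorithm 3 simulates the Strauss process in expected time $O(\operatorname{vol}S)$. For hard spheres the running time can also be made independent of the output.*

PROOF: Use the shell slicing. As initial slices take $O(\operatorname{vol}S)$ congruent cells of bounded diameter and mass at most $m$, and store $X$ on a grid. Each $\nu$ is uniform on a cell or a shell.

The density $dz/d\lambda$ is the indicator of the cells already popped, multiplied by one factor $1-h_1(w,\cdot)-\dots-h_k(w,\cdot)$ for each point $w$ that has slices on the stack. During a step it can therefore be evaluated in time $O(1+H')$, where $H'$ is the number of non-initial slices at the start of the step.

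Each call inspects $X$ only in a bounded region and is entered with a Gibbs distribution. By (3), the number of points inspected has bounded moments, and so has the size of a batch. Given the stack, a step thus takes expected time $O(1+H')$.

Divide the steps into $H_0$ excursions, each ending when an initial slice is popped. The supermartingale in Proposition 1, started from relative height $1$, shows that the length $\tau$ of an excursion has a uniform exponential tail. During the excursion $H'\le\tau$. Its expected cost is therefore $O(E\tau^2)=O(1)$.

For hard spheres, the number of points of $X$ in a bounded region is bounded by a packing constant. Larger batches have $\Gamma(y)=0$ and need not be drawn. Each step can then be padded to time $C(1+H')$, which is a function of the stack. ∎

**Remark 4.** For $\gamma_0>0$ the number of points in the output is unbounded. No finite running time that pays for writing every point can be independent of such an output. Interruptibility must then refer to a coarser count, as it does in Proposition 3 and in the count of iterations used by Møller and Schladitz (1998).

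## 6 Discussion

The constant $e$ in the condition $c<e$ is sharp for the class of all repulsive pairwise models, unless NP = RP. For any $c>e$ and large $\Delta$, there are activities $\beta>\beta_c(\Delta)$ with $(\Delta+1)\beta\le c$. At such activities even approximate hard-core sampling in polynomial time would imply NP = RP (Sly and Sun, 2014).

For particular potentials Condition (C) need not be sharp. Spectral methods give other ranges for approximate simulation (Kuchukova *et al.*, 2026; Göbel *et al.*, 2026), and we do not know whether an interruptible sampler can match them. The boundary case $c=e$ is not covered in general.

The constants in our proof are large and grow quickly as $\kappa$ approaches $e$. We have made no numerical comparison with other algorithms. Finally, identity (2) uses the pairwise form of the density, so area-interaction processes and general conditionally specified models would need a further idea.

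## References

Anand, K., Göbel, A., Pappik, M. and Perkins, W. (2023). Perfect sampling for hard spheres from strong spatial mixing. arXiv:2305.02450.

Davies, E. and Tan, B. (2026). Perfect marginal sampling throughout strict tree uniqueness. arXiv:2612.19537.

Feng, W., Guo, H. and Yin, Y. (2022). Perfect sampling from spatial mixing. *Random Structures and Algorithms* **61**. arXiv:1907.06033.

Fill, J. A. (1998). An interruptible algorithm for perfect sampling via Markov chains. *Annals of Applied Probability* **8**, 131–162.

Fill, J. A. and Huber, M. (2000). The randomness recycler: a new technique for perfect sampling. *Proceedings of the 41st FOCS*. arXiv:math/0009242.

Fill, J. A., Machida, M., Murdoch, D. J. and Rosenthal, J. S. (2000). Extension of Fill's perfect rejection sampling algorithm to general chains. *Random Structures and Algorithms* **17**, 290–316.

Göbel, A., Jenssen, M., Michelen, M., Pappik, M., Perkins, W. and Schiller, L. (2026). Uniqueness, analyticity and mixing for Gibbs point processes via spectral gaps. arXiv:2606.28009.

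Goldberg, L. A., Martin, R. and Paterson, M. (2005). Strong spatial mixing with fewer colors for lattice graphs. *SIAM Journal on Computing* **35**, 486–517.

Guo, H. and Jerrum, M. (2021). Perfect simulation of the hard disks model by partial rejection sampling. *Annales de l'Institut Henri Poincaré D* **8**, 159–177.

Jerrum, M., Valiant, L. and Vazirani, V. (1986). Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science* **43**, 169–188.

Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation* **4**, 213–219.

Kuchukova, A., Vempala, S. S. and Zhang, D. J. (2026). Sampling sphere packings with continuum Glauber dynamics. arXiv:2601.18748.

Li, L., Lu, P. and Yin, Y. (2013). Correlation decay up to uniqueness in spin systems. *Proceedings of the 24th SODA*. arXiv:1111.7064.

Liu, H., Wang, C., Yin, Y. and Zhou, C. (2026). Exact local sampling from coupling independence. arXiv:2612.31093.

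Michelen, M. and Perkins, W. (2021). Potential-weighted connective constants and uniqueness of Gibbs measures. arXiv:2109.01094.

Michelen, M. and Perkins, W. (2023). Analyticity for classical gasses via recursion. *Communications in Mathematical Physics* **399**, 367–388.

Møller, J. and Schladitz, K. (1998). Extensions of Fill's algorithm for perfect simulation. Preprint, MaPhySto, Aalborg University.

Sly, A. and Sun, N. (2014). Counting in two-spin models on $d$-regular graphs. *Annals of Probability* **42**, 2383–2416.

Weitz, D. (2006). Counting independent sets up to the tree threshold. *Proceedings of the 38th STOC*, 140–149.
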